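# How Much of a Hidden Factorial Structure Fits in a Few Dimensions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional distribution with ℓ small hidden factors is represented exactly by a softmax model of dimension proportional to ℓ. We ask how much of the mutual information between input and output can be captured in far fewer dimensions. For ℓ binary factors copied with error probability δ, and any fixed dimension $d\ge2$, the answer is $\min\{\ell^{1/3},\delta^{-1/2}\}$ nats, up to a factor $\log^2(\ell/\delta)$. The lower bound holds per dimension, so at low noise a vanishing fraction of the exact dimension captures almost all of the information. Output embeddings that are additive in the factors cannot do this. At polynomially small noise, the cube-root law extends to all factorization graphs of bounded degree.

## 1 Introduction

**Context and motivations.** Arnal et al. (2024) study conditional distributions whose inputs and outputs decompose into small unknown factors, with each output factor depending on a few input factors. Their first theorem represents such a distribution exactly by a softmax model of dimension $\bar\chi$, which is at most linear in the number of factors. In their compression experiments, the loss collapses once the dimension $d$ reaches $\bar\chi$.

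The same experiments trace the loss for $d<\bar\chi$, where the theorem is silent. *What is the best that a model can do there?* Linear algebra suggests that each dimension stores about one factor. On the other hand, two dimensions approximate any deterministic map arbitrarily well. We show that noisy factors follow neither of these patterns.

**Contributions.** We measure a model by the information it captures, that is, by its gain in cross-entropy over the best predictor that ignores the input.

1. For every factorization graph, we construct embeddings that compress low-noise factors far below one dimension per factor.
2. We prove a converse for arbitrary embeddings, with no constraint on their norm or regularity.
3. For the noisy copy of ℓ bits, the two bounds match up to logarithms in every fixed dimension $d\ge 2$. They show a square-root regime and a cube-root regime, which meet at $\delta=\ell^{-2/3}$.

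**Related works.** The rank obstruction to exact representation is the softmax bottleneck of Yang et al. (2018). Ganea et al. (2019) show that the optimal cross-entropy decreases with the rank, and Godey et al. (2024) bound it from above through singular values. Godey and Artzi (2026) observe that two dimensions suffice for the most likely token. Zucchet et al. (2026) treat targets with small supports, and Stuart and Wolf (2026) prove a positive Kullback-Leibler gap for a target of rank four. Frick et al. (2026) bound the sign-rank of the gap Hamming problem, where no errors are allowed. To our knowledge, the order of the captured information was not known. In coding terms, it is the best generalized mutual information over decoding metrics of rank $d$ (see Merhav et al., 1994).

Several of our tools are borrowed. The construction adds an abstention rule to spherical locality-sensitive hashing (Andoni et al., 2014). The converse uses barycentric spanners (Awerbuch and Kleinberg, 2008), and a coordinate-by-coordinate selection inspired by private interior-point and center-point algorithms (Bun et al., 2015; Beimel et al., 2019). Lemma 8 is a low-rank counterpart of reverse hypercontractivity (Mossel et al., 2006).

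## 2 Setting

Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Captured Information

Let $\mathcal X\cong\prod_{i\in[k]}\mathcal X_i$ and $\mathcal Y\cong\prod_{j\in[\ell]}\mathcal Y_j$ have cardinalities $N$ and $M$. Every factor has at least two values, and $q_j=|\mathcal Y_j|$. The input $X$ is uniform. The factorization hypothesis of Arnal et al. reads

$$p(y|x)=\prod_{j\in[\ell]}p(y_j|\mathrm{pa}_j),\tag{FH}$$

where $\mathrm{pa}_j$ lists some coordinates of $x$, the parents of $j$. A *model of dimension $d$* has the form

$$\hat p(y|x)\propto\exp(u_y^\top f_x),\qquad u_y,f_x\in\mathbb R^d .$$

The vectors are arbitrary. This covers learned embeddings followed by any network, and makes the labeling of the tokens irrelevant. With the loss $\mathcal L(\hat p)=\mathbb E\log\frac{p(Y|X)}{\hat p(Y|X)}$, the *captured information* is

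$$I_d(p):=\sup_{\hat p}\ \mathbb E\log\frac{\hat p(Y|X)}{p(Y)}=I(X;Y)-\inf_{\hat p}\mathcal L(\hat p),$$

where $\hat p$ ranges over models of dimension $d$.

**Example (Noisy copy).** Let $\mathcal X=\mathcal Y=\{0,1\}^\ell$, and obtain $Y$ by flipping each bit of $X$ independently with probability $\delta\in(0,1/4]$. Then $I(X;Y)\ge\ell/10$ and $\ell\le\bar\chi\le2\ell$.

**Remark (No noise).** For $\delta=0$, place the $u_y$ at distinct points of the unit circle and let $f_x=\beta u_x$ with $\beta\to\infty$. This gives $I_2=\ell\log2$.

### 2.2 Noise

Let $T_\delta$ be the Markov kernel on $\mathcal X$ that resamples each factor uniformly, independently with probability δ. We call $p$ *δ-noisy* if $Y$ can be generated by drawing $X'\sim T_\delta(X,\cdot)$ and then applying a Markov kernel to $X'$. The noisy copy is δ-noisy. All our results involve the quantity

$$\Gamma(\ell,\delta):=\min\{\ell^{1/3},\delta^{-1/2}\}.$$

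## 3 Theoretical Analysis

Proofs are given in the Theory Supplement.

### 3.1 The Noisy Copy

**Theorem 1.** *For the noisy copy and every $d\ge2$,*

$$c\,\min\{\ell,\ d\,\Gamma(\ell,\delta)\}\ \le\ I_d\ \le\ C\,d^4\,\Gamma(\ell,\delta)\,\log^2(d\ell/\delta).$$

At $\delta=\ell^{-100}$, for instance, a flip is almost never observed. Yet two dimensions capture only $O(\ell^{1/3}\log^2\ell)$ nats, against $\ell\log2$ at $\delta=0$.

The exponents have a heuristic explanation. Storing an $H$-nat label on a circle takes logits of size $e^{\Theta(H)}$, so a confident prediction of the label may fail only with probability $e^{-\Theta(H)}$. In a partition into $e^H$ cells, typical margins are at best about $H^{-1/2}$ standard deviations. Noise crosses such a margin with probability $e^{-\Theta(1/(H\delta))}$, which forces $H\lesssim\delta^{-1/2}$. The margin also amounts to only $\sqrt{\ell/H}$ flips, which forces $H\lesssim\ell^{1/3}$ up to logarithms.

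### 3.2 Compression Below the Approximation Complexity

The construction does not depend on the graph.

**Theorem 2.** *Let $p$ satisfy (FH), and suppose that for every $x$,*

$$\sum_{j\in[\ell]}\Big(1-\max_{y_j}p(y_j|\mathrm{pa}_j)\Big)\le\delta\ell .$$

*For $d\ge2$, let $\xi=\exp(-c_0\,d\,\Gamma(\ell,\delta)/\ell)$, where $c_0>0$ is an absolute constant.*

*(i) Some model of dimension $d$ satisfies*

$$\mathbb E[-\log\hat p(Y|X)]\le d+\sum_{j\in[\ell]}\log\big(1+(q_j-1)\xi\big).$$

*(ii) Suppose that $Y$ has full support and has at least $\alpha\ell$ mutually independent factors, none of which takes any one value with probability above $1-\alpha$. Then $I_{d+1}(p)\ge\alpha^2\ell(1-\xi)-d$.*

Let $q=\max_jq_j$ and $\ell\ge\delta^{-3/2}$. By (i), a dimension of order $\sqrt\delta\,\ell\log(q/\delta)$ gives a loss of at most the same order. For the noisy copy with $\delta\to0$, this captures a fraction $1-o(1)$ of the information in $o(\bar\chi)$ dimensions.

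These embeddings hash all the factors together. A routine counting argument shows that the additive, factorization-compatible form of Arnal et al. cannot achieve this on the output side.

**Proposition 3.** *For the noisy copy and $d\le\ell$, a model with $u_y=\sum_ju^j(y_j)$ captures at most $d\log(e\ell/d)$ nats, whatever δ is.*

### 3.3 Limits to Compression

**Theorem 4.** *Let $p$ be δ-noisy, and let $\lambda=\log(2d\log_2N/\delta)$. For every $d\ge1$,*

$$I_d(p)\le C\min\big\{d^4\lambda^2\,\Gamma(k,\delta),\ d\lambda/\delta\big\}.$$

The proof shows that low-rank logits with light tails at noise δ remain controlled at the much larger noise $1/\Gamma$. We then select, for each input, an ellipsoid that describes the nearby output embeddings. This ellipsoid can be list-decoded from a noisy copy of the input, so it has small entropy. Once it is known, $f_x$ can be quantized with few bits.

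Being δ-noisy is automatic for sparse graphs with positive tables.

**Proposition 5.** *Let $p$ satisfy (FH), with at most $s\ge1$ parents per output factor and at most $r\ge1$ children per input factor. Suppose that $p(y_j|\mathrm{pa}_j)\le\kappa\,p(y_j|\mathrm{pa}_j')$ for all $j,y_j,\mathrm{pa}_j,\mathrm{pa}_j'$. Then $p$ is δ-noisy for $\delta=1/(4rs\kappa^r)$.*

**Corollary 6.** *Fix $r\ge2$, $A\ge1$ and $d\ge3$. Let $p$ satisfy (FH), where every factor has at most $r$ values and between $1$ and $r$ neighbors in the graph. Suppose that:*

- *all table entries are at least $\ell^{-A}$;*
- *the most likely value of each output factor is a non-constant function of its parents, and has conditional probability at least $1-\ell^{-2/3}$.*

*Then, for large ℓ, we have $\ell^{1/3}\lesssim I_d(p)\lesssim\ell^{1/3}\log^2\ell$, with constants depending only on $r,A,d$.*

## 4 Discussion

Below the approximation complexity, the value of a dimension grows polynomially as the noise decreases, until it reaches the cube root of the number of factors. Attaining this value requires output embeddings that mix the factors. Arnal et al. suggest that learned embeddings may become factorization-compatible, and Shai et al. (2026) observe factored representations in transformers. Theorem 1 and Proposition 3 show that, under a tight bottleneck, factored output embeddings can be far from optimal.

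The joint dependence on $d$ and δ is not settled here. For the noisy copy with $\ell\ge\delta^{-3/2}$, our bounds place the dimension needed to capture half of the information between $c\,\delta\ell/\log(\ell/\delta)$ and $C\sqrt\delta\,\ell$. We conjecture that $d^4$ can be replaced by $d$ in Theorem 1, up to logarithms. Our constants are too loose to predict experiments with 4096 tokens, and we make no claim about what gradient descent finds.

## A Theory Supplement

### A.1 Proof of Theorem 2

Write $\Gamma=\Gamma(\ell,\delta)$ and take $c_0=1/48000$. If $\Gamma<80$, then $\ell\log(1/\xi)\le d$, and the two claims hold for the models $1/M$ and $p(y)$ respectively. Assume $\Gamma\ge80$ and set $\tau=\sqrt{\Gamma/20}\ge2$.

Fix $x$, let $z$ be a most likely output given $x$, and let $Y\sim p(\cdot|x)$. Let $\epsilon(y)$ be the fraction of factors on which $y$ and $z$ differ. Since $\mathbb E\,\epsilon(Y)\le\Gamma^{-2}$ and $\ell\ge\Gamma^3$, the Chernoff bound gives

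$$\mathbb P\big(\epsilon(Y)>2\Gamma^{-2}\big)\le e^{-\Gamma/3}=e^{-20\tau^2/3}.\tag{1}$$

*A hash with abstention.* Let $G(y)=\ell^{-1/2}\sum_jg_{j,y_j}$, where the $g_{j,b}$ are independent standard Gaussians. Given $G(z)$, the variable $G(y)$ is Gaussian with mean $(1-\epsilon(y))G(z)$ and variance at most $2\epsilon(y)$.

Take independent copies $G_1,\dots,G_K$, where $K=\lceil1/\mathbb P(G(z)\ge\tau-1/\tau)\rceil$. Let $\iota(y)$ be the first $i$ with $G_i(y)\ge\tau$, or $0$ if there is none. Call $z$ *confident* if some $i$ has $G_i(z)\ge\tau-1/\tau$, and the first such $i$ has $G_i(z)\in[\tau+1/\tau,\tau+2/\tau]$. In that case $\iota(z)=i$.

With φ the standard Gaussian density,

$$\frac{\varphi(\tau)}{\tau}\le\mathbb P\big(G(z)\ge\tau-1/\tau\big)\le\frac{\varphi(\tau-1/\tau)}{\tau-1/\tau}.$$

It follows that $K+1\le e^{\tau^2}$ and

$$\mathbb P(z\text{ confident})\ge(1-e^{-1})(1-\tau^{-2})\frac{\varphi(\tau+2/\tau)}{\varphi(\tau-1/\tau)}\ge\frac1{100}.$$

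Condition on values $(G_i(z))_i$ that make $z$ confident. Fix $y$ and write $\epsilon=\epsilon(y)$. The event $\iota(y)=\iota(z)$ requires $G_{\iota(z)}(y)$ to exceed its mean by at least $\epsilon\tau-2/\tau$. When this number is positive, the probability is at most $\exp(-(\epsilon\tau-2/\tau)^2/(4\epsilon))$. In all cases,

$$\mathbb P\big(\iota(y)=\iota(z)\mid z\text{ confident}\big)\le e^{1-\tau^2\epsilon/4}.\tag{2}$$

Now suppose $\epsilon\le2\Gamma^{-2}$. The mean of $G_i(y)$ is at most $\tau-1/\tau$ for $i<\iota(z)$, and at least $\tau+1/(2\tau)$ for $i=\iota(z)$. So $\iota(y)\ne\iota(z)$ has probability at most $Ke^{-\Gamma^2/(32\tau^2)}\le e^{-11\tau^2}$. With (1), this gives

$$\mathbb P\big(z\text{ confident},\ \iota(Y)\ne\iota(z)\big)\le e^{-6\tau^2}.\tag{3}$$

*Two dimensions.* Let $\omega_0,\dots,\omega_K$ be equally spaced on the unit circle, and let $\beta=\tau^2e^{2\tau^2}$. Set

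$$u_y=\omega_{\iota(y)},\qquad f_x=\beta\,\mathbf 1\{z\text{ confident}\}\,\omega_{\iota(z)},\qquad \Pi(y)=(u_z-u_y)^\top f_x .$$

If $z$ is confident and $\iota(y)\ne\iota(z)$, then $\tau^2\le\Pi(y)\le2\beta$. Otherwise $\Pi(y)=0$. By (3) and (2),

$$\mathbb E\,\Pi(Y)\le\tfrac12,\qquad\mathbb E\big[e^{-\Pi(y)}\mid z\text{ confident}\big]\le4e^{-\tau^2\epsilon(y)/4}.$$

*Concatenation.* Concatenate $n=\lfloor d/2\rfloor$ independent copies of this construction, and let $J$ count those in which $z$ is confident. For a positive law ν on $\mathcal Y$, consider

$$\hat p(y|x)\propto\nu(y)\exp\Big(-\sum_{a\le n}\Pi_a(y)\Big).$$

This model has dimension at most $d+1$, and at most $d$ if ν is uniform. Apply Jensen's inequality to the logarithm of its normalizing constant, conditionally on the set of confident copies. Since $n/2+n\log4\le d$,

$$\mathbb E\log\frac{\hat p(Y|x)}{\nu(Y)}\ge-d-\mathbb E\log\sum_y\nu(y)\,\zeta^{\,\ell\epsilon(y)},\qquad\zeta:=e^{-J\tau^2/(4\ell)}.\tag{4}$$

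The variable $J$ is binomial with success probability at least $1/100$. Also $\tau^2/(4\ell)\le1$ and $n\ge d/3$. Therefore $\mathbb E\zeta\le\exp(-n\tau^2/(800\ell))\le\xi$.

For uniform ν, the sum in (4) equals $\prod_j(1+(q_j-1)\zeta)/q_j$, and Jensen's inequality gives the bound in (i). For $\nu(y)=p(y)$, the assumption of (ii) bounds the sum by

$$\big(1-\alpha(1-\zeta)\big)^{\alpha\ell}\le e^{-\alpha^2\ell(1-\zeta)},$$

which gives the bound in (ii). Each bound holds for every $x$, in expectation over the hashes. Average over $x$ and fix a realization that does at least as well as the mean. ∎

### A.2 Proof of Proposition 3

Let $a_j=u^j(1)-u^j(0)$, and write $\hat p_f$ for the output law when $f_x=f$. This is the law of the pattern $(\mathbf 1\{a_j^\top f+\zeta_j>0\})_j$, where the $\zeta_j$ are independent logistic variables.

For fixed ζ, the patterns obtained as $f$ ranges over $\mathbb R^d$ form a class of VC dimension at most $d$. By Sauer's lemma there are at most $(e\ell/d)^d$ of them. Taking expectations gives $\sum_y\sup_f\hat p_f(y)\le(e\ell/d)^d$. Since $Y$ is uniform, Jensen's inequality yields

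$$\mathbb E\log\big(2^\ell\hat p(Y|X)\big)\le\log\sum_y\sup_f\hat p_f(y)\le d\log(e\ell/d).\qquad∎$$

### A.3 Proof of Theorem 4

A δ-noisy distribution is also $(\delta/2)$-noisy, so we may assume $\delta\le1/2$.

Every compact set $A\subset\mathbb R^D$ has a *spanner*: a basis $(b_i)$ of its linear span, taken from $A$, in which every element of $A$ has coefficients in $[-1,1]$. Indeed, a basis of maximal volume works, by Cramer's rule. The Cauchy-Schwarz inequality then gives

$$\theta\theta^\top\preceq D\sum_ib_ib_i^\top\qquad\text{for all }\theta\in A.\tag{5}$$

*Reduction.* Fix a model. On the support of $Y$, we have $\log(\hat p(y|x)/p(y))=\theta_x^\top v(y)$, where $v(y)=(u_y,1,\log p(y))$ and $\theta_x\in\mathbb R^{d+2}$. Let $X'$ be the resampled input from which $Y$ is generated. Define

$$v_{x'}=\mathbb E[v(Y)\mid X'=x'],\qquad L(x,x')=\theta_x^\top v_{x'}.$$

The model captures $\mathbb E L(X,X')$ nats, and Jensen's inequality gives

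$$\frac1N\sum_{x'}e^{L(x,x')}\le1\qquad\text{for all }x.\tag{6}$$

The original output is no longer needed. From now on $y\in\mathcal X$, and $P_a$ is the law of $(X,Y)$ with $X$ uniform and $Y\sim T_a(X,\cdot)$. We must bound $E_\delta L$.

Replace $\theta_x$ by $0$ whenever $E_\delta[L\mid X=x]<0$. This preserves (6) and does not decrease $E_\delta L$. By (6) we have $L\le\log N$. Since $T_\delta(x,y)\ge\delta^k/N$, we obtain

$$E_\delta\big[\,|L|\mid X=x\big]\le2\log N,\qquad|L|\le R:=2N\delta^{-k}\log N.\tag{7}$$

Finally, use a spanner of $\{v_y\}$ as the coordinate basis. We are now in dimension $D\le d+2$, with $\|v_y\|_\infty\le1$ and $\|\theta_x\|_\infty\le R$.

**Lemma 7 (Rectangles).** *Let $X,Y$ be independent with arbitrary laws, and suppose $\mathbb P(|L(X,Y)|>K)\le\eta$. There are sets $A,B$ with $\mathbb P(X\notin A)\le\sqrt{D\eta}$ and $\mathbb P(Y\notin B)\le\sqrt{D\eta}$, and a spanner $(b_i)$ of $\{\theta_x:x\in A\}$, such that $|b_i^\top v_y|\le K$ for all $i$ and all $y\in B$. In particular, $|L|\le DK$ on $A\times B$.*

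*Proof.* Let $A=\{x:\mathbb P(|L(x,Y)|>K)\le\sqrt{\eta/D}\}$, choose a spanner, and let $B=\{y:\max_i|b_i^\top v_y|\le K\}$. Apply Markov's inequality for $A$ and a union bound for $B$. ∎

**Lemma 8 (Raising the noise).** *For $0<a\le1/2$ and $a\le t\le1$,*

$$P_t\big(|L|>D^{2t/a}K\big)\le4D\,P_a(|L|>K)^{a/(2t)}.$$

*Proof.* Draw $(W^0,W^1)\sim P_{2a}$. For $\sigma\in\{0,1\}^k$, let $W^\sigma=(W_i^{\sigma_i})_i$. Let σ be uniform, and let σ′ differ from σ in each coordinate independently with probability γ. Then $(W^\sigma,W^{\sigma'})\sim P_{2a\gamma}$.

Condition on $(W^0,W^1)$. For $\gamma=1/2$ the two points are independent, and their marginal laws are the same for every γ. So the sets that Lemma 7 provides for $\gamma=1/2$ serve for every γ. Averaging with Jensen's inequality gives

$$P_b(|L|>DK)\le2\sqrt{D\,P_a(|L|>K)}\qquad\text{for all }b\le2a.$$

Apply this $j=\lceil\log_2(t/a)\rceil$ times, passing through the rates $t2^{1-j},\dots,t/2,t$. Each step at worst takes the square root of the ratio of the tail probability to $4D$. Conclude with $j\le2^j\le2t/a$. ∎

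Now fix $a=\max\{\delta,k^{-2/3}/2\}$ and $t=\sqrt a$. Then $1/t\le\sqrt2\,\Gamma(k,\delta)$.

**Lemma 9 (Tails).** *For every $s\ge1$, there is $K\ge1$ with $P_t(|L|>K)\le e^{-s}$ and $\log K\le C\lambda(s+\lambda)/t$.*

*Proof.* Set

$$s_0=\frac{2(s+\log4D)}{t},\qquad r=\lceil2s_0\rceil,\qquad K_0=2(e/\delta)^r\log N.$$

We claim that $P_a(|L|>K_0)\le e^{-s_0}$. If $a=\delta$, this follows from (7) and Markov's inequality.

Otherwise $ka=k^{1/3}/2$, so $r\ge4/t\ge e^2ka$. The probability under $P_a$ that at least $r$ factors are resampled is then at most $(eka/r)^r\le e^{-r}$. Each smaller set of resampled factors is at most $\delta^{-r}$ times as likely under $P_a$ as under $P_\delta$. By (7),

$$P_a(|L|>K_0)\le e^{-r}+\delta^{-r}\,\frac{2\log N}{K_0}=2e^{-r}\le e^{-s_0}.$$

Lemma 8 finishes the proof, with $K=D^{2/t}K_0$. ∎

**Lemma 10 (An ellipsoid of low entropy).** *There are a map $U$ from $\mathcal X$ to positive definite matrices and a number $K\ge1$ such that*

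$$H(U(X))\le CD^4\lambda/t,\qquad\log K\le CD^2\lambda^2/t,$$

*and, outside an event of $P_\delta$-probability at most $4/\log_2N$,*

$$\theta_X\theta_X^\top\preceq K^2U(X)\qquad\text{and}\qquad v_Y^\top U(X)v_Y\le1.\tag{8}$$

*Proof.* Set

$$n=D(D+1)/2,\qquad h=2n-1,\qquad m=2h,\qquad\eta=1/(mD\log_2N).$$

Define $w$ by $(1-\delta)(1-w)^m=1-t$, so that $T_w^mT_\delta=T_t$. Since $\delta\le t^2\le t/\sqrt2$, we have $w\ge(t-\delta)/m\ge t/(4m)$.

*Step 1: interleaved ellipsoids.* For $0\le j\le m$, let $\mu_x^j=T_w^jT_\delta(x,\cdot)$ and

$$B_j(x)=\big\{\theta\in[-R,R]^D:\ \mu_x^j\{y:|\theta^\top v_y|>1\}\le\eta^{j+1}\big\}.$$

This set is compact and contains the coordinate vectors. Fix a spanner $(b_i)$ of it, and put $Q_j(x)=(2D^2)^{-j}\sum_ib_ib_i^\top$. By (5),

$$\rho I\preceq Q_j(x)\preceq D^2R^2I,\qquad\rho:=(2D^2)^{-m}D^{-2}.$$

Let $X'\sim T_w(X,\cdot)$. The conditional mean of $\mu_{X'}^j$ given $X$ is $\mu_X^{j+1}$. By Markov's inequality, each vector of the spanner of $B_{j+1}(X)$ lies in $B_j(X')$ with probability at least $1-\eta$. The pair $(X,X')$ is exchangeable. So a union bound and (5) show that, outside an event of probability $2mD\eta=2/\log_2N$,

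$$2Q_{j+1}(X)\preceq Q_j(X')\quad\text{and}\quad2Q_{j+1}(X')\preceq Q_j(X)\qquad\text{for all }j<m.$$

Call such a pair *good*. For $0\le i\le h$, define the compact convex set of symmetric matrices

$$J_i(x)=\{Q:\ Q_{h+i}(x)\preceq Q\preceq Q_{h-i}(x)\}.$$

For a good pair and $i<h$, we have

$$Q\in J_i(X'),\ \ \|Q'-Q\|_{\rm op}\le\rho\quad\Longrightarrow\quad Q'\in J_{i+1}(X),\tag{9}$$

and the same holds with $X$ and $X'$ exchanged.

*Step 2: selection.* List the upper-triangular entries of a symmetric matrix as $Q[1],\dots,Q[n]$. Let $V$ be the least integer with $2^{-V}\le\rho$ and $2^V>D^2R^2$. Since $k\le\log_2N$, we have $\log(2V+1)\le C\lambda$.

Given $x$, we choose the entries of a matrix $S=S(x)$ in order. At stage $i$, consider

$$\mathcal I_i=\big\{Q[i]:\ Q\in J_{2i-1}(x),\ Q[j]=S[j]\text{ for all }j<i\big\}.$$

By convexity, this is an interval contained in $(-2^V,2^V)$. Let $g_i$ be the largest integer $g\in[-V,V]$ such that $\mathcal I_i$ meets $2^g\mathbb Z$. There are three cases.

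- If $g_i=V$, then $0\in\mathcal I_i$, and we set $S[i]=0$.
- If $g_i<V$, then $\mathcal I_i$ lies strictly between two consecutive multiples of $2^{g_i+1}$ and contains their midpoint. We let $S[i]$ be that midpoint.
- If there is no such $g$, the procedure fails and returns $S(x)=I$.

When the procedure succeeds, $S(x)\in J_h(x)$, that is,

$$Q_m(x)\preceq S(x)\preceq Q_0(x).\tag{10}$$

We claim that for a good pair the procedure succeeds at $X$, and that $S(X)$ is determined by $X'$ and $(g_1,\dots,g_n)$. Define

$$\mathcal I_i'=\big\{Q[i]:\ Q\in J_{2i-2}(X'),\ Q[j]=S(X)[j]\text{ for all }j<i\big\}.$$

The set $\mathcal I_1'$ is nonempty, because $J_0(X')=\{Q_h(X')\}$. Suppose that $\mathcal I_i'$ is nonempty. By (9), $\mathcal I_i$ contains $\mathcal I_i'+[-\rho,\rho]$, so stage $i$ succeeds. The entry $S[i]$ can be read off from $g_i$ and any single point of $\mathcal I_i$, for instance $\min\mathcal I_i'$. That point depends only on $X'$ and the earlier entries. Finally, if $i<n$, the inclusion $J_{2i-1}(X)\subseteq J_{2i}(X')$ shows that $\mathcal I_{i+1}'$ is nonempty. The claim follows by induction.

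*Step 3: entropy.* The variable $S=S(X)$ takes at most $N$ values. Conditioning on whether the pair is good,

$$H(S\mid X')\le\log2+n\log(2V+1)+2\le Cn\lambda.$$

For any $Z\subseteq[k]$, the chain rule and the independence of the factors give the Shearer-type inequality

$$H(S\mid X_{Z^c})=\sum_{i\in Z}I(S;X_i\mid X_{Z^c},X_{<i})\ge\sum_{i\in Z}I(S;X_i\mid X_{<i}).$$

Let $Z$ be the set of factors resampled in $X'$. Revealing $Z$ can only reduce $H(S\mid X')$, so averaging over $Z$ gives $H(S\mid X')\ge wH(S)$. Hence

$$H(S)\le Cn\lambda/w\le CD^4\lambda/t.$$

*Step 4: conclusion.* Lemma 9 with $s=(m+2)\log(1/\eta)$ gives $K_1\ge1$ such that $P_t(|L|>K_1)\le\eta^{m+2}$ and $\log K_1\le CD^2\lambda^2/t$. By Markov's inequality, $\theta_X/K_1\in B_m(X)$ outside an event of probability η. In that case (5) gives

$$\theta_X\theta_X^\top\preceq K_1^2D(2D^2)^mQ_m(X).$$

By the definition of $B_0$, we also have $v_Y^\top Q_0(X)v_Y\le D$ outside an event of $P_\delta$-probability $D\eta$. The selection fails with probability at most $2mD\eta$. These three probabilities sum to at most $4/\log_2N$. By (10), the lemma holds with $U=S/D$ and $K=K_1D(2D^2)^{m/2}$. ∎

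**Lemma 11 (Quantization).** *Let $U$ take positive semidefinite values and let $K\ge1$. If (8) holds outside an event of $P_\delta$-probability ε, then*

$$E_\delta L\le H(U(X))+D\log(3K)+4+\varepsilon\log N.$$

*Proof.* Cover the ball of radius $K$ in $\mathbb R^D$ by at most $(3K)^D$ unit balls. If $x$ satisfies the first condition in (8), write $\theta_x=U(x)^{1/2}\zeta_x$ with $\|\zeta_x\|\le K$, and label $x$ by a ball containing $\zeta_x$. Give all other inputs one extra label. Let $W$ consist of $U(X)$ and the label of $X$. Then

$$H(W)\le H(U(X))+D\log(3K)+\log2.$$

Choose a representative input $x_W$ for each value of $W$. On the event (8), we have $|L(X,Y)-L(x_W,Y)|\le2$. Since $L\le\log N$ everywhere,

$$E_\delta L\le E_\delta\,L(x_W,Y)_++2+\varepsilon\log N.$$

If $W$ and $Y$ were independent, (6) would bound the mean of $e^{L(x_W,Y)_+}$ by $2$. The Donsker-Varadhan inequality therefore gives

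$$E_\delta\,L(x_W,Y)_+\le I(W;Y)+\log2\le H(W)+\log2.\qquad∎$$

Lemmas 10 and 11 give $E_\delta L\le CD^4\lambda^2/t$, which is the first bound of Theorem 4.

For the second bound, use (7) and Lemma 8 to pass from rate δ to rate $1$. This gives $K\ge1$ with

$$\log K\le C\lambda/\delta,\qquad P_1(|L|>K)\le\frac1{D(\log_2N)^2}.$$

Under $P_1$ the two points are independent, so Lemma 7 provides $A$, $B$ and $(b_i)$. Take the constant matrix $U=\sum_ib_ib_i^\top/(DK^2)$. By (5), condition (8) holds on $A\times B$ with $DK$ in place of $K$. The complement of $A\times B$ has $P_\delta$-probability at most $2/\log_2N$. Lemma 11 yields $E_\delta L\le CD\lambda/\delta$. ∎

### A.4 Proof of Proposition 5

Let $E_i$ be the operator that averages over $x_i$. Then

$$T_\delta=\prod_i(1-\delta+\delta E_i),\qquad T_\delta^{-1}=(1-\delta)^{-k}\prod_i(1-\delta E_i).$$

The functions $T_\delta^{-1}p(y|\cdot)$ sum to one over $y$. It suffices to show that they are nonnegative, since they then form the required kernel. The argument follows the inductive proof of the Lovász local lemma.

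Fix $y$ and let $\phi=p(y|\cdot)$. By assumption φ is identically zero or everywhere positive, and we may assume the latter. Put $\phi_A=\prod_{i\in A}(1-\delta E_i)\phi$. We prove by induction on $|A|$ that

$$\phi_A>0\qquad\text{and}\qquad E_i\phi_A\le2\kappa^r\phi_A\quad\text{for all }i\notin A.$$

For $A'\subsetneq A$ and $i\in A\setminus A'$, the induction hypothesis gives

$$\Big(1-\frac1{2rs}\Big)\phi_{A'}\le\phi_{A'\cup\{i\}}\le\phi_{A'}.$$

In particular $\phi_A>0$.

Now take $i\notin A$, and obtain $A'$ from $A$ by deleting the at most $rs$ indices that share a child with $i$. The last display gives $\phi_{A'}/2\le\phi_A\le\phi_{A'}$. The tables of the children of $i$ involve no coordinate of $A'$. So $\phi_{A'}$ is their product times a positive function that does not depend on $x_i$. Therefore

$$E_i\phi_A\le E_i\phi_{A'}\le\kappa^r\phi_{A'}\le2\kappa^r\phi_A.\qquad∎$$

### A.5 Proofs of Theorem 1 and Corollary 6

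*Theorem 1.* The upper bound is Theorem 4 with $k=\log_2N=\ell$. For the lower bound, $Y$ is uniform, so Theorem 2(i) gives

$$I_d\ge\ell\log\frac2{1+\xi}-d\ge\tfrac14\min\{\ell,c_0d\Gamma\}-d.$$

Suppose that $\Gamma\ge8/c_0$, and let $d_*=\lfloor\ell/(c_0\Gamma)\rfloor\ge2$. For $2\le d\le d_*$, the bound is at least $c_0d\Gamma/8$. For larger $d$, monotonicity gives $I_d\ge I_{d_*}\ge\ell/16$.

If $\Gamma<8/c_0$, represent $\min\{d,\ell\}$ factors exactly and predict the others uniformly. This captures at least $\min\{d,\ell\}/10$ nats, which suffices. ∎

*Corollary 6.* We have $k\le r\ell$ and $\log N\le k\log r$. By Proposition 5, $p$ is δ-noisy for $\delta=\ell^{-Ar}/(4r^2)$. Theorem 4 gives the upper bound.

For the lower bound, greedily choose at least $\ell/r^2$ output factors with disjoint parent sets. They are mutually independent. Each has a non-constant most likely value, so for large ℓ it avoids any given value with probability at least $\alpha:=r^{-r}/2$. Apply Theorem 2(ii) with $d-1$ in place of $d$ and $\delta=\ell^{-2/3}$. ∎
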